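# Dempster's Rule Under Total Conflict

Claude

*Autonomous unpublished manuscript*

## Abstract

On a continuous frame, belief functions are often in total conflict, and Dempster's rule gives 0/0. This paper determines when the rule can be extended to such cases so that Wilson's assumptions hold and combination remains associative. For evidence about smooth real variables, an extension exists if and only if the variables can be rescaled so as to be linearly related. If each variable is a function of the others, the extension is unique. The models in which each variable can be used just once are also classified.

## 1 INTRODUCTION

Two uncertain bearings of a ship are random lines which cross, and Dempster's rule combines them into a distribution for its position. A third bearing misses the crossing point with probability one, and the rule is undefined. The same happens whenever there are more continuous measurements than unknowns. Such *total conflict* is therefore the ordinary situation in estimation. Belief functions for linear models deal with it by multiplying densities. It is natural to ask whether this is the only sensible choice, and what should replace it in a non-linear model.

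Wilson [93] derived Dempster's rule on finite frames from two assumptions: (A) conditioning a source commutes with combination, and (B) evidence which does not conflict with a source leaves its probabilities alone. He left open when (A) should hold, and whether it might clash with other reasonable principles. Unlike Dempster's formula, his assumptions involve no division by the probability of agreement, so they still make sense under total conflict. Here they are joined by a third, (C): belief functions can be combined in stages, in any order.

The main result is that, for evidence about real variables, **these assumptions can be met if and only if the model is linear after a change of scale of each variable**. They then select the scales, and with them the rule. No limiting process, metric, continuity condition or invariance principle is assumed.

For example, let two sources give densities $p$ and $q$ for a positive quantity $x$. If the rule must also handle evidence about $y$ and $x+y$, their combination must be proportional to $p(x)q(x)$. If instead it must handle $y$ and $x/y$, their combination must be proportional to $x\,p(x)q(x)$. If it must handle all four variables, there is no rule.

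Sections 2 and 3 set up the framework, and section 4 discusses earlier treatments of total conflict. Section 5 states the assumptions and finds the form of every rule satisfying them. The main theorem is in section 6. Section 7 considers two ways of asking for less. Using each variable only once admits exactly one further family, apart from models with a single redundant variable. Dropping (A) does not rescue a general theory: an associative extension of Dempster's rule to smooth sources in the plane must give the same answer for every pair of smooth positive densities.

## 2 SOURCE STRUCTURES ON CONTINUOUS FRAMES

### 2.1 SOURCE STRUCTURES

The frame $\Theta$ is a connected smooth manifold of dimension $n$, for instance a connected open subset of $\mathbb R^n$. On a manifold, 'null' and 'almost everywhere' refer to Lebesgue measure in local co-ordinates. The sign $\propto$ means equality up to a positive constant factor, almost everywhere in the case of functions.

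**Definition: Source Structure**

A source structure $S=(\Omega_S,P_S,I_S)$ consists of a standard Borel probability space and a measurable map $I_S$ from it to the closed subsets of $\Theta$, almost surely non-empty. The values of $I_S$ are the *focal elements*, and its distribution is the *mass distribution* of $S$. If $P_S(\Delta)>0$, then $S_\Delta$ is obtained by restricting $S$ to $\Delta$ and conditioning $P_S$.

The mass distribution carries the same information as the belief function $\mathrm{Bel}(X)=P_S(I_S\subseteq X)$.

### 2.2 VARIABLES AND MODELS

**Definition: Variable**

A variable is a smooth submersion $f$ from $\Theta$ onto a manifold $\Omega_f$ of positive dimension, with connected level sets. Variables with the same level sets are identified.

A source is *about* $f$ if its focal elements are almost surely level sets of $f$. Its mass distribution is then regarded as a distribution on $\Omega_f$. This is called *continuous* if it has a density, and *full* if the density is positive almost everywhere. Sources about the identity map are *Bayesian*.

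**Definition: Model**

A model is a set of variables which contains, with any $f$ and $g$, a *joint variable* $f\vee g$. The level sets of $f\vee g$ are the non-empty intersections of those of $f$ and $g$, and the resulting injection $\Omega_{f\vee g}\to\Omega_f\times\Omega_g$ is required to be an immersion. Its image $C_{fg}$ is the set of compatible pairs of values.

Within a model, a source is about at most one variable. For if $f$ and $g$ share a level set, then $f$, $g$ and $f\vee g$ have the same rank, and connectedness makes all their level sets coincide.

A function on $\Omega_f$ will also be regarded as a function on $\Omega_{f\vee g}$ or on $\Theta$. This does not affect 'almost everywhere', since a set is null exactly when its inverse image under a surjective submersion is null.

## 3 COMBINATION RULES

As in [Wilson, 93], the combination of $S$ and $T$ has underlying space $\Omega_S\times\Omega_T$ and focal elements $I_S(\omega)\cap I_T(\omega')$. Only its probability remains to be chosen.

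**Definition: Rule**

A rule $\pi$ assigns to some pairs $(S,T)$ of source structures a probability $\pi^{S,T}$ on $\Omega_S\times\Omega_T$, subject to Wilson's two constraints:

(i) it *respects contradictions*: the pairs with empty intersection have probability zero;

(ii) it *respects zero probabilities*: its marginals are absolutely continuous with respect to $P_S$ and $P_T$.

## 4 DEMPSTER'S RULE AND TOTAL CONFLICT

### 4.1 WHERE DEMPSTER'S RULE IS DEFINED

Dempster's rule [Dempster, 67] conditions $P_S\times P_T$ on the intersection being non-empty.

**Definition: Transversal**

Variables $f$ and $g$ are transversal if $\dim\Omega_{f\vee g}=\dim\Omega_f+\dim\Omega_g$.

For transversal variables $C_{fg}$ is a connected open set, and Dempster's rule combines full distributions $P$ and $Q$ by conditioning $P\times Q$ on it. In every other case $C_{fg}$ is null, so continuous sources about $f$ and $g$ are in total conflict. This includes the case $f=g$.

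### 4.2 DISCUSSION OF EARLIER TREATMENTS

The axiomatic justifications in [Dubois and Prade, 86; Smets, 90; Klawonn and Schwecke, 92; Wilson, 93] concern finite frames. For linear models there is a well-developed calculus of Gaussian belief functions [Liu, 96; Dempster, 01; Monney, 03]. Stein and Staton [21] obtain a related order-independent calculus of exact conditioning, and generalise it by keeping the conditioning variables as part of the data. The rule in the existence half of Theorem 2 is the familiar linear one. What is added here is its uniqueness and the necessity of linearity.

Conditioning on a null set depends on how the set is described. This is the Borel–Kolmogorov paradox, whose effect on fiducial arguments was shown by Dempster [63]; see also [Dawid and Stone, 82; Dawid, 20]. A definite answer can be obtained by adding a norm or a metric [Hannig et al., 16; Bungert and Wacker, 20]. The paradox shows that different procedures disagree, but it does not say whether some one procedure could be used consistently throughout a model. That is the question settled here.

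Formula (1) below generalises the conjunction of Tarantola and Valette [82], who take a reference measure as given. Here the reference measures are deduced. The closest result in spirit to Theorem 2 is that of Lindley [58]: a one-parameter fiducial distribution is a Bayesian posterior only for transformed location models. No sampling model or prior appears below.

## 5 ASSUMPTIONS ON RULES

### 5.1 THE ASSUMPTIONS

**Definition: Assumption (A)**

If $\pi^{S,T}(\Delta\times\Delta')>0$, then $\pi^{S_\Delta,T_{\Delta'}}$ is defined, and equals $\pi^{S,T}$ conditioned on $\Delta\times\Delta'$.

**Definition: Assumption (B)**

If $\pi^{S,T}$ is defined and every focal element of $S$ meets every focal element of $T$, then its marginals are $P_S$ and $P_T$.

(A) is Wilson's assumption in its product-subset form. He states (B) only for a two-valued source combined with certain evidence. Continuous sources are never of that kind, so (B) is stated here for all pairs without conflict, with the same rationale.

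**Definition: Assumption (C)**

Whether $\pi^{S,T}$ is defined, and the mass distribution of the combination, depend only on the mass distributions $M,M'$ of $S,T$. The resulting partial operation $M\oplus M'$ is commutative, and $(M\oplus M')\oplus M''=M\oplus(M'\oplus M'')$ whenever both sides are defined.

Dempster's rule has all three properties. We now say what it means for a rule to be defined widely enough.

**Definition: Admitting a Rule**

Suppose that a non-empty convex set $\mathcal P_f$ of full distributions is chosen for each variable $f$. A rule *covers* $(f,g)$ if $P\oplus Q$ is defined and lies in $\mathcal P_{f\vee g}$ for all $P\in\mathcal P_f$ and $Q\in\mathcal P_g$. A model *admits a rule* if, for some choice of these sets, some rule satisfying (A), (B) and (C) covers all pairs of its variables.

The free choice of the sets $\mathcal P_f$ ensures that our negative results do not arise from badly behaved densities.

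### 5.2 THE FORM OF A RULE

In the two lemmas the rule satisfies (A), (B) and (C). For a bounded measurable $h\ge0$ with $\int h\,dP>0$, write $hP$ for the probability proportional to $h\,dP$.

**Lemma 1**

Let $P,Q$ be continuous distributions about $f,g$, and let $R=P\oplus Q$ be defined. If $h\geq 0$ is bounded and measurable on $\Omega_f$ and $\int h\,dR>0$, then $(hP)\oplus Q$ is defined and equals $hR$.

**Proof**

Represent $P$ by the source $S$ on $\Omega_f\times[0,1)$ with probability $P\times\text{Lebesgue}$ and $I_S(x,t)=f^{-1}(x)$. Represent $Q$ by the obvious source $T$ on $\Omega_g$. Then $\pi^{S,T}$ is a joint distribution of $t$ and a compatible pair $z=(x,y)$, and $z$ has distribution $R$. Let $\kappa_z$ be the conditional distribution of $t$ given $z$.

Suppose that all sections $\Delta_x$ of a measurable set $\Delta\subseteq\Omega_f\times[0,1)$ have the same positive length. Then $S_\Delta$ again has mass distribution $P$. By (A) and (C), the measure $\kappa_z(\Delta_x)R(dz)$ is zero or proportional to $R$. So $\kappa_z(\Delta_x)$ is $R$-almost surely constant.

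Taking $\Delta=\Omega_f\times E$, for intervals $E$ with rational endpoints, shows that $\kappa_z$ is almost surely a fixed distribution $\kappa$. The distribution of $x$ under $R$ is continuous, so there is a set $D$ with $0<R(x\in D)<1$. Taking $\Delta=(D\times E)\cup(D^c\times E')$, for intervals $E,E'$ of equal positive length, gives $\kappa(E)=\kappa(E')$. Hence $\kappa$ is uniform.

Finally, scale $h$ so that $h\le1$, and apply (A) to $\Delta=\{(x,t):t<h(x)\}$. ∎

Fix on each $\Omega_f$ a measure $\lambda_f$ with smooth positive density. Write $p,q$ for the densities of $P,Q$ with respect to these measures.

**Lemma 2**

Suppose that the rule covers $(f,g)$.

(i) There is a measurable $w_{fg}:\Omega_{f\vee g}\to(0,\infty)$ such that $P\oplus Q\propto p\,q\,w_{fg}\,\lambda_{f\vee g}$ for all $P\in\mathcal P_f$ and $Q\in\mathcal P_g$.

(ii) If $f$ and $g$ are transversal, $P\oplus Q$ is given by Dempster's rule.

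**Proof**

(i) All the distributions are full, so each pair $(P,Q)$ determines such a function up to a constant. Any two pairs $(P,Q)$ and $(P',Q')$ are bounded reweightings of $\big(\frac{P+P'}2,\frac{Q+Q'}2\big)$. By Lemma 1, applied to each argument in turn, the function for this last pair serves for both.

(ii) Write $P\oplus Q=c\cdot(P\times Q)$ on $C_{fg}$, and take an open rectangle $U\times V\subseteq C_{fg}$. Let $S$ and $T$ be the obvious sources for $P$ and $Q$, conditioned on $U$ and $V$. By (A), $\pi^{S,T}\propto c\cdot(P_S\times P_T)$.

By (B), $\pi^{S,T}(\Delta\times V)=P_S(\Delta)$. When this is positive, (A) and then (B) for the pair $(S_\Delta,T)$ give
$$\pi^{S,T}(\Delta\times\Delta')=P_S(\Delta)P_T(\Delta').$$
So $c$ is almost everywhere constant on $U\times V$. Since $C_{fg}$ is connected, the constant is the same on all rectangles. ∎

**Theorem 1**

If a rule satisfying (A), (B) and (C) covers all pairs in a model, there are $\sigma$-finite measures $\mu_f$ equivalent to $\lambda_f$, unique up to constant factors, such that
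$$P\oplus Q\ \propto\ \frac{dP}{d\mu_f}\,\frac{dQ}{d\mu_g}\,\mu_{f\vee g}\tag{1}$$
for all $P\in\mathcal P_f$ and $Q\in\mathcal P_g$, and
$$\mu_{f\vee g}\ \propto\ \mu_f\times\mu_g\ \text{ on }C_{fg}\quad\text{whenever $f,g$ are transversal.}\tag{2}$$

Conversely, given such measures satisfying (2), formula (1) is the operation of a rule satisfying (A), (B) and (C). This rule is defined for all continuous $P,Q$ for which the right side has finite positive mass.

**Proof**

Let $k=f\vee g$. Applying Lemma 2(i) to
$$(P\oplus P)\oplus(Q\oplus Q)=(P\oplus Q)\oplus(P\oplus Q)$$
gives $w_{ff}\,w_{gg}\,w_{fg}\propto w_{fg}^2\,w_{kk}$. Thus $w_{fg}\propto w_{ff}w_{gg}/w_{kk}$, which is (1) with $\mu_f=\lambda_f/w_{ff}$. The case $f=g$ of (1) gives uniqueness, and Lemma 2(ii) gives (2).

For the converse, let $S,T$ have mass distributions $P,Q$. Define $\pi^{S,T}$ by drawing $(x,y)$ from (1), and then drawing $\omega$ and $\omega'$ independently from $P_S(\cdot\mid x)$ and $P_T(\cdot\mid y)$. Both constraints hold.

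Conditioning on $\Delta\times\Delta'$ conditions these two kernels and reweights $(x,y)$ by $P_S(\Delta\mid x)P_T(\Delta'\mid y)$. Passing to $S_\Delta$ and $T_{\Delta'}$ conditions the same kernels and reweights $P$ and $Q$ by the same two factors. This proves (A).

If there is no conflict then $(P\times Q)(C_{fg})=1$, so $f$ and $g$ are transversal. By (2), $\pi^{S,T}=P_S\times P_T$, which proves (B). Finally, (1) multiplies densities with respect to the measures $\mu_f$, which proves (C). ∎

**Example: Composing Transformations**

Let $G$ be a non-trivial connected Lie group. On $\Theta=G\times G$ take the variables $x$, $y$, $xy$ and the identity. This model admits a rule exactly when $G$ is unimodular.

Indeed, let $b,c$ be the densities of $\mu_y,\mu_{xy}$ with respect to left Haar measure. Condition (2) for the pairs $(x,y)$ and $(x,xy)$ gives $c(xy)\propto b(y)$, so $c$ is constant by Fubini's theorem. Thus $\mu_{xy}$ is a left Haar measure, and by symmetry it is also a right one. Conversely, on a unimodular group Haar measures satisfy (2), and the full distributions with bounded densities are closed under (1). So uncertain rigid motions can be handled, whereas uncertain similarity transformations cannot.

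## 6 THE SCALAR MODELS WHICH ADMIT A RULE

**Definition: Scalar Model**

Let $u_1,\dots,u_N$ be smooth real functions on $\Theta$, with differentials that are everywhere non-zero and pairwise non-proportional. Suppose that for each non-empty $J\subseteq\{1,\dots,N\}$ the map $u_J=(u_j)_{j\in J}$ has constant rank and connected level sets. The maps $u_J$ are then called a scalar model.

A set of indices is *independent* if the corresponding differentials are linearly independent. A *circuit* is a minimal dependent set; it has at least three elements. If $B$ is a maximal independent subset of $J$, then $u_B$ is a submersion onto an open subset of $\mathbb R^B$ with the same level sets as $u_J$. So this is a model in the sense of section 2, with $u_J\vee u_K=u_{J\cup K}$.

Locally these conditions are mild. For any smooth functions, the ranks are locally constant on a dense open set. By the rank theorem, the level sets are connected in sufficiently small balls about points of that set.

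**Definition: Linear**

A scalar model is linear if there are smooth functions $\varphi_i$ with positive derivative on the intervals $u_i(\Theta)$, and a submersion $z:\Theta\to\mathbb R^r$, such that every $v_i=\varphi_i(u_i)$ is an affine function of $z$. The $v_i$ are called *linear scales*.

**Theorem 2**

A scalar model admits a rule if and only if it is linear.

If it is linear and each $u_i$ is a function of the others, then each linear scale is unique up to an affine change. Every rule which satisfies (A), (B) and (C) and covers all pairs is then given by (1), with the $\mu_f$ equal to Lebesgue measure in those scales.

**Proof**

*Necessity.* Take the measures of Theorem 1, and write $\mu_{u_i}=\alpha_i(u_i)\,du_i$ with $0<\alpha_i<\infty$. By (2) and induction,
$$\mu_{u_B}\propto\prod_{i\in B}\alpha_i(u_i)\,du_i\qquad\text{for independent }B.\tag{3}$$

Let $K$ be a circuit. There is a relation $\sum_{k\in K}c_k\,du_k=0$ with smooth, nowhere zero coefficients. For distinct $i,j\in K$, the independent sets $K-i$ and $K-j$ define the same variable. The Jacobian of $u_{K-i}$ with respect to $u_{K-j}$ has absolute value $|c_i/c_j|$. Comparing the two expressions (3) for the measure of this variable gives
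$$\frac{|c_i|}{\alpha_i(u_i)}\ \propto\ \frac{|c_j|}{\alpha_j(u_j)}.\tag{4}$$

Near any point, $u_i$ and $u_j$ are part of a co-ordinate system. By Fubini's theorem we can fix all the co-ordinates except $u_i$ so that (4) holds for almost every value of $u_i$. Hence $\alpha_i$ agrees almost everywhere with a smooth positive function, locally and so on all of $u_i(\Theta)$. Use these smooth versions, so that (4) holds everywhere.

Put $\varphi_i'=\alpha_i$ if $i$ lies in a circuit, and $\varphi_i'=1$ otherwise. The relation for $K$ becomes $\sum_{k\in K}(c_k/\alpha_k)\,dv_k=0$. By (4) and the connectedness of $\Theta$, its coefficients have constant ratios. Now let $B$ be a maximal independent set. Each $k\notin B$ lies in a circuit contained in $B\cup\{k\}$, so $v_k$ is an affine function of $z=v_B$.

*Sufficiency.* Let $\mu_{u_J}$ be Lebesgue measure in $v_B$, for a maximal independent $B\subseteq J$. Independent sets defining the same variable give affinely related co-ordinates, so this is well defined up to a constant. For transversal variables, the union of two such independent sets is independent, so (2) holds.

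Let $\mathcal P_{u_J}$ consist of the full distributions whose density is at most $C\exp(-\varepsilon|v_B|^2)$ for some $C,\varepsilon>0$. These sets do not depend on $B$. They are non-empty, convex and closed under (1), so Theorem 1 supplies the rule.

*Uniqueness.* Work in any given linear scales, so that the $c_k$ may be taken constant. Every $i$ lies in a circuit, and (4) becomes $\alpha_i(v_i)\propto\alpha_j(v_j)$. Locally $v_i$ and $v_j$ vary independently, so $\alpha_i$ is constant. By (3), all the measures are Lebesgue. Any other linear scales also define a rule, so they give the same measures up to constants. Hence they differ from the given scales by affine changes. ∎

The example in the introduction follows. The variables $x,y,x+y$ force the scale $x$, while $x,y,x/y$ force the scale $\log x$.

**Example: Bearings**

Take stations in the plane, no three collinear, and let $\Theta$ be a disc missing the lines which join them. Let $u_i$ be the bearing from station $i$. Let $L_{ij}$ be a non-zero affine function vanishing at stations $i$ and $j$. The functions
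$$\log|L_{12}/L_{13}|,\qquad\log|L_{23}/L_{12}|,\qquad\log|L_{13}/L_{23}|$$
are, up to sign, rescalings of $u_1,u_2,u_3$, and their sum is zero. So three stations admit exactly one rule. It multiplies densities in these scales, rather than densities of angles.

With a fourth station, $\log|L_{12}/L_{14}|$ would also have to be a linear scale for $u_1$, up to sign. It is not an affine function of $\log|L_{12}/L_{13}|$, so there is no rule.

## 7 ASKING FOR LESS

### 7.1 USING EACH VARIABLE ONCE

The proof of Theorem 1 combines two sources about the same variable. One might hope to avoid the obstruction by forbidding this.

**Definition: Without Repetition**

A scalar model admits a rule without repetition if, for some choice of the sets $\mathcal P_f$, some rule satisfying (A), (B) and (C) covers $(u_J,u_K)$ for all disjoint $J$ and $K$.

**Definition: General Position; Veronese**

A scalar model is in general position if $N>n\ge2$ and every set of $n$ indices is independent. Such a model is Veronese if there are distinct reals $s_1,\dots,s_N$ and smooth 1-forms $\eta_0,\dots,\eta_{n-1}$ such that each $du_i$ is a nowhere zero smooth multiple of $\eta(s_i)$, where
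$$\eta(s)=\eta_0+s\,\eta_1+\dots+s^{n-1}\eta_{n-1}.$$

This is the form of the Veronese webs of Gelfand and Zakharevich [91]; see also [Bouetou and Dufour, 04]. Step 3 below uses standard methods of web geometry.

**Theorem 3**

A scalar model in general position admits a rule without repetition if and only if $N=n+1$, or it is linear, or it is Veronese.

**Proof**

Both conditions will be shown equivalent to the following.

$(*)$ There are smooth positive functions $w_i$ such that the forms $t_i=du_i/w_i$ satisfy $t_m=\sum_{i\le n}a_{mi}t_i$ for $m>n$, with constants $a_{mi}$.

Write $du_J$ and $t_J$ for exterior products over $J$. Sources about $u_J$ are Bayesian when $|J|\ge n$. Densities about an independent $u_J$ are taken with respect to Lebesgue measure.

*Step 1: a rule gives $(*)$.* By Lemma 2(i), there are positive measurable functions $W_k$ such that combining a covered Bayesian distribution with a covered density $p_k$ about $u_k$ multiplies it by $p_kW_k$.

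Take $|K|=n+1$, distinct $i,j\in K$, and $L=K-i-j$. Choose $P_i,P_j,P_L$ from the sets for $u_i,u_j,u_L$. In the identity $(P_i\oplus P_L)\oplus P_j=P_i\oplus(P_L\oplus P_j)$, the inner combinations are Dempster's by Lemma 2(ii). Cancelling the densities leaves
$$|du_{K-j}|\,W_j\ \propto\ |du_{K-i}|\,W_i.\tag{5}$$
So each $W_i/W_1$ agrees almost everywhere with a smooth positive function $w_i$, and $|t_{K-j}|\propto|t_{K-i}|$. Cramer's rule with $K=\{1,\dots,n,m\}$ shows that $|a_{mi}|$ is constant. By connectedness, so is $a_{mi}$.

*Step 2: $(*)$ gives a rule.* Dividing all the $w_i$ by their sum preserves $(*)$, so assume $w_i\le1$. Let $\tau$ be the measure $|t_1\wedge\dots\wedge t_n|$. For a continuous distribution $P$ define
$$\ell_P=\begin{cases}p\prod_{j\in J}w_j&\text{if $P$ is about $u_J$ with $|J|<n$,}\\ dP/d\tau&\text{if $P$ is Bayesian.}\end{cases}$$
For $|J|=n$ the two expressions are proportional, since $|t_J|\propto\tau$ by $(*)$.

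For $P,Q$ about $u_J,u_K$, with $J,K$ disjoint, let $P\oplus Q$ be the distribution about $u_{J\cup K}$ with $\ell_{P\oplus Q}\propto\ell_P\ell_Q$, when this can be normalised. This operation is commutative and associative. It is Dempster's in the transversal case $|J\cup K|\le n$. The construction in the proof of Theorem 1 turns it into a rule satisfying (A), (B) and (C).

Put $e_i=w_i\exp(-u_i^2)\le1$. Let $\mathcal P_f$ consist of the full $P$ for which $\ell_P$ is at most a constant times $\sum_B\prod_{i\in B}e_i$, where $B$ ranges over the independent sets defining $f$. Each term corresponds to the finite measure $\exp(-|u_B|^2)\,|du_B|$. A product of terms for $f$ and $g$ is at most a term for $f\vee g$. Hence the required pairs are covered.

*Step 3: the meaning of $(*)$.* A linear model satisfies $(*)$ with $t_i=dv_i$. A Veronese model satisfies it with $t_i=\pm\eta(s_i)$, by Lagrange interpolation. If $N=n+1$, write $du_N=\sum_{i\le n}c_i\,du_i$, and take $t_N=du_N$ and $t_i=|c_i|\,du_i$.

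Conversely, assume $(*)$ and $N\ge n+2$. By general position, all entries and all $2\times2$ minors of $(a_{mi})$ are non-zero. The same is then true of the matrix $H=(1/a_{mi})$, so its rank is at least 2.

Suppose that $H$ has rank 2. Then $H_{mi}=\det(\gamma_m,\gamma_i)$ for some $\gamma_1,\dots,\gamma_N\in\mathbb R^2$, and no two of these vectors are proportional. After a rotation we can write $\gamma_k=b_k(s_k,1)$, with $b_k\neq0$ and the $s_k$ distinct. Thus $1/a_{mi}=b_mb_i(s_m-s_i)$. Put
$$\eta(s)=\sum_{i\le n}\frac{t_i}{b_i}\prod_{j\le n,\ j\ne i}(s-s_j).$$
For every $k\le N$, $\eta(s_k)$ is a non-zero constant multiple of $t_k$. So the model is Veronese.

Suppose that $H$ has rank at least 3, so that $n\ge3$. Let $\beta_1,\dots,\beta_n$ be its columns. For $i\le n$ we have $dt_i=\sigma_i\wedge t_i$, where $\sigma_i=-d\log w_i=\sum_{k\le n}\sigma_{ik}t_k$. Since $t_m$ is a multiple of $du_m$,
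$$0=dt_m\wedge t_m=\sum_{i<j\le n}a_{mi}a_{mj}\,(\sigma_i-\sigma_j)\wedge t_i\wedge t_j.$$
Take the coefficient of $t_i\wedge t_j\wedge t_k$ and divide by $a_{mi}a_{mj}a_{mk}$. Doing this for all $m>n$ gives
$$(\sigma_{ji}-\sigma_{ki})\beta_i+(\sigma_{kj}-\sigma_{ij})\beta_j+(\sigma_{ik}-\sigma_{jk})\beta_k=0.$$
So $\sigma_{ik}=\sigma_{jk}$ if $\beta_i,\beta_j,\beta_k$ are independent. If they are dependent they span a plane, and we choose $\beta_l$ outside it. No two columns are proportional, so the triples $(i,l,k)$ and $(j,l,k)$ are independent. Thus $\sigma_{ik}=\sigma_{lk}=\sigma_{jk}$ in this case too.

Hence $\sigma_{ik}$ is the same for all $i\ne k$. Let $\sigma$ be the 1-form having these common values as coefficients. Then $\sigma-\sigma_i$ is a multiple of $t_i$, and $dt_i=\sigma\wedge t_i$ for all $i\le n$. Differentiating gives $d\sigma\wedge t_i=0$ for all $i\le n$. Since $n\ge3$, it follows that $d\sigma=0$.

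If a form $\rho\,du_i$ is closed, then $\rho$ is constant on the connected level sets of $u_i$, so the form is the differential of a function of $u_i$. Applying this to $\sigma-\sigma_1$ shows that $\sigma=d\psi$ for some function $\psi$. The forms $e^{-\psi}t_i$ are closed for $i\le n$, and hence for all $i$ by $(*)$. So $e^{-\psi}t_i=d\varphi_i(u_i)$ with $\varphi_i'>0$. By $(*)$, the $\varphi_i(u_i)$ are linear scales. ∎

For $n=2$, condition $(*)$ makes the cross-ratio of any four of the directions $du_i$ constant. For the four bearings of section 6 this cross-ratio is a constant multiple of $L_{13}L_{24}/(L_{14}L_{23})$. So they admit no rule even without repetition.

**Example: Rational Regression**

Let the unknown be a rational function $A/D$ in lowest terms, with $\deg A\le k$ and $D$ monic of degree $l$, where $k,l\ge1$. Thus $n=k+l+1$. Let $u_i=A(s_i)/D(s_i)$ at $N>n$ distinct points which are not poles, and let $\Theta$ be a small ball of coefficients. Then
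$$du_i=D(s_i)^{-2}\,\eta(s_i),\qquad\eta(s)=D(s)\,dA(s)-A(s)\,dD(s),$$
and $\eta$ has degree at most $n-1$ in $s$. A tangent vector $(\dot A,\dot D)$ annihilated by $n$ of the $du_i$ satisfies $D\dot A=A\dot D$. It is therefore zero, since $A,D$ are coprime and $\deg\dot D<l$. So the model is in general position and Veronese.

It is not linear. Any solution of $(*)$ satisfies (5), so the ratios $w_i/w_j$ are determined up to constants. Linearity would therefore make $D(s_i)/D(s_j)$ a function of $(u_i,u_j)$. At a given point, choose $i,j$ with $D(s_i)\ne D(s_j)$. Take $\dot D=1$, and take $\dot A$ of degree at most one with values $u_i,u_j$ at $s_i,s_j$. In this direction $u_i$ and $u_j$ have derivative zero, but $D(s_i)/D(s_j)$ does not.

So this model admits a rule when each value is measured once, and none when measurements can be repeated.

### 7.2 DROPPING ASSUMPTION (A)

Since (A) is the assumption Wilson doubted, it might be blamed for these results. The last theorem uses only commutativity, associativity and Dempster's formula in cases where it is defined.

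Here the frame is the closed unit square, with co-ordinates $x,y$. For a smooth function $u$ with nowhere zero gradient, let $\nu_u$ be the image of Lebesgue measure on the range of $u$ under $c\mapsto u^{-1}(c)$.

**Definition: Curve Source**

A curve source is a mass distribution proportional to $\nu_u$, written $[u]$, or proportional to $\nu_u+\nu_{u'}$, written $[u,u']$.

**Theorem 4**

Let $\oplus$ be a commutative, associative operation on a set containing the curve sources and the Bayesian distributions with smooth positive densities. Suppose that it agrees with Dempster's rule whenever the Dempster combination of two curve sources is such a Bayesian distribution. Then $p\oplus q$ is the same for all smooth positive densities $p$ and $q$.

**Proof**

If $(u,v)$ is injective with nowhere zero Jacobian, a change of variables shows that the Dempster combination of $[u]$ and $[v]$ is proportional to $|du\wedge dv|$. If the same holds for $(u',v)$, the combination of $[u,u']$ and $[v]$ is proportional to $|du\wedge dv|+|du'\wedge dv|$.

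Let $F(x)$ be the distribution function of $x$ under $q$. Let $G(x,y)$ be the conditional distribution function of $y$ given $x$. Then $(F,G)$ is injective with Jacobian $q$, so $q=[F]\oplus[G]$.

Put $U(x,y)=\int_0^xp(s,y)\,ds$, choose $b>\max|U_y|$, and let $\Gamma=[U+by,\ U-by]$. Both functions $U\pm by$ have nowhere zero partial derivatives, so each satisfies the above conditions when paired with $y$ or with $F$.

The density of $\Gamma\oplus[y]$ is proportional to $2U_x=2p$. The density of $\Gamma\oplus[F]$ is proportional to
$$F'(x)\,\big(|U_y+b|+|U_y-b|\big)=2b\,F'(x).$$
Writing $r$ for the density $F'(x)$ on the square, we obtain
$$p\oplus q=(\Gamma\oplus[y])\oplus([F]\oplus[G])=(\Gamma\oplus[F])\oplus([y]\oplus[G])=r\oplus([y]\oplus[G]).$$
The right side does not involve $p$. By commutativity, $p\oplus q$ does not depend on $q$ either. ∎

In particular, the normalised product of densities cannot belong to an associative extension of Dempster's rule which handles curve sources, whatever reference measure is used.

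## 8 DISCUSSION

On a finite frame, Wilson's assumptions select one rule and place no restriction on the evidence. On a continuous frame, together with associativity, they also select the models. Theorem 2 justifies the usual linear rule without Gaussian distributions or limits, and it shows that the restriction to linear models is necessary. Theorem 4 shows that the difficulty is not created by (A). It is already present in identities satisfied by Dempster's rule where the rule is defined.

The classification concerns sources whose focal elements are the level sets of a variable, and rules which turn full distributions into full distributions. Its negative half applies to any larger theory which treats these sources in that way. For vector-valued variables we have Theorem 1 but no list of models, and the group example shows that such a list would contain more than linear ones. Classes of sources with overlapping focal elements have not been classified.

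For non-linear problems, the natural assumption to give up is the first part of (C), that a belief function records all that matters about its evidence. One can instead retain a description of how each constraint is approximated. Random fuzzy sets [Denœux, 22] likewise carry more than the belief function they induce. The results above say exactly when, for scalar models, the belief function alone can be enough.

## References

Bouetou, T. B., and Dufour, J. P., 04, Veronese curves and webs: interpolation, arXiv:math/0408245.

Bungert, L., and Wacker, P., 20, The lion in the attic: a resolution of the Borel–Kolmogorov paradox, arXiv:2009.04778.

Dawid, A. P., 20, Fiducial inference then and now, arXiv:2012.10689.

Dawid, A. P., and Stone, M., 82, The functional-model basis of fiducial inference, *Annals of Statistics* 10.

Dempster, A. P., 63, Further examples of inconsistencies in the fiducial argument, *Annals of Mathematical Statistics* 34.

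Dempster, A. P., 67, Upper and lower probabilities induced by a multivalued mapping, *Annals of Mathematical Statistics* 38.

Dempster, A. P., 01, Normal belief functions and the Kalman filter, in *Data Analysis from Statistical Foundations*, Nova Science.

Denœux, T., 22, Reasoning with fuzzy and uncertain evidence using epistemic random fuzzy sets: general framework and practical models, arXiv:2202.08081.

Dubois, D., and Prade, H., 86, On the unicity of Dempster rule of combination, *International Journal of Intelligent Systems* 1.

Gelfand, I. M., and Zakharevich, I., 91, Webs, Veronese curves, and bihamiltonian systems, *Journal of Functional Analysis* 99.

Hannig, J., Iyer, H., Lai, R. C. S., and Lee, T. C. M., 16, Generalized fiducial inference: a review and new results, *Journal of the American Statistical Association* 111.

Klawonn, F., and Schwecke, E., 92, On the axiomatic justification of Dempster's rule of combination, *International Journal of Intelligent Systems* 7.

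Lindley, D. V., 58, Fiducial distributions and Bayes' theorem, *Journal of the Royal Statistical Society B* 20.

Liu, L., 96, A theory of Gaussian belief functions, *International Journal of Approximate Reasoning* 14.

Monney, P.-A., 03, *A Mathematical Theory of Arguments for Statistical Evidence*, Physica-Verlag.

Smets, P., 90, The combination of evidence in the transferable belief model, *IEEE Transactions on Pattern Analysis and Machine Intelligence* 12.

Stein, D., and Staton, S., 21, Compositional semantics for probabilistic programs with exact conditioning, arXiv:2101.11351.

Tarantola, A., and Valette, B., 82, Inverse problems = quest for information, *Journal of Geophysics* 50.

Wilson, N., 93, The assumptions behind Dempster's rule, *Proceedings of the Ninth Conference on Uncertainty in Artificial Intelligence*, 527–534; arXiv:1303.1518.
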